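# Overfitting in Max-Min Multi-Objective Reinforcement Learning: From Entropy Regularization to Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how fair the entropy-regularized max-min policy is in the true environment when it is computed from sampled transitions. We determine its worst-case loss up to logarithmic factors, jointly in the sample size, the numbers of states and objectives, the horizon and the regularization strengths. With $K$ objectives, at least $K$ states, a fixed discount factor and a large number $N$ of samples per state-action pair, the loss is $K^{1/2}/\sqrt N$ without regularization. It is $K^{1/3}/\sqrt N$ with the best policy entropy, and $K^{1/4}/\sqrt N$ when the weights are regularized too. No other fixed concave policy regularizer or weight penalty improves these exponents.

## 1. Introduction and Motivation

Multi-objective reinforcement learning (MORL) trains one agent to serve several goals. When the goals belong to different parties, such as the users of a network, a natural criterion is the return of the party served worst. The number of objectives can then be very large.

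Formally, we consider a multi-objective Markov decision process (MOMDP) with at most $S$ states and between one and $A$ actions in each state. It has transition kernel $P$, initial distribution $\mu_0$, discount factor $\gamma\in[1/2,1)$ and known rewards $r(s,a)\in[0,1]^K$. We write $H=1/(1-\gamma)$ and normalize returns as $J(\pi)=H^{-1}\mathbb E_\pi\sum_t\gamma^tr_t\in[0,1]^K$. The loss of a policy is
$$\operatorname{loss}(\pi)=\max_{\pi'}\min_kJ_k(\pi')-\min_kJ_k(\pi).$$

Park et al. (2024) reduced max-min MORL to an optimization over scalarization weights. They observed that the optimal weights give the right value without determining the right policy, and they removed this indeterminacy with policy entropy. Their algorithm fits both the weights and the soft Q-function to one replay buffer.

This raises a statistical version of the same issue, because weights fitted to data may equalize sampling noise. *Does the entropy term that makes the max-min policy unique also keep it from overfitting?* We answer this for the exact solution of the empirical problem.

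Our contributions are the following:

1) We bound the loss at every regularization strength, by turning each row of the empirical model into a regularized empirical risk minimization problem.

2) We prove a matching lower bound for all concave policy regularizers and all weight penalties.

3) We obtain the rates in Table 1, all attained by entropy. The same samples allow loss $\tilde O(n^{-1/2})$, so regularization reduces overfitting but cannot remove it.

| What is regularized | Best worst-case loss |
|---|---|
| Nothing, or only the weights | $(D/n)^{1/2}$ |
| Only the policy | $\min\{(D/n)^{1/2},\ (HD)^{1/3}n^{-1/2},\ H^{1/2}n^{-1/4}\}$ |
| Policy and weights | $\min\{(D/n)^{1/2},\ (HD)^{1/4}n^{-1/2},\ (H/n)^{1/3}\}$ |

*Table 1. Here $D=\min\{K,S\}$ and $n=N/H$. Entries are capped at 1, and logarithmic factors are omitted.*

## 2. Max-Min MORL as Weight Optimization

We read discounting as termination. After each action, the episode ends with probability $1-\gamma$ and pays $r(s,a)$. Otherwise the state moves according to $P$. Then $J(\pi)$ is the expected payoff, and the visitation frequency $d^\pi(z)$ is the expected number of visits to the pair $z=(s,a)$.

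Write $d^\pi(s)=\sum_ad^\pi(s,a)$ and $P_zU=\sum_{s'}P(s'|z)U(s')$. The frequencies sum to $H$ and satisfy the balance equation
$$\sum_sd^\pi(s)U(s)=\mu_0U+\gamma\sum_zd^\pi(z)P_zU\quad\text{for every }U.\tag{1}$$

Let $\mathcal H$ denote Shannon entropy and $\Delta^K$ the simplex. For $\alpha\in(0,1]$, $\beta\in[0,1]$ and $\tau=\alpha/H$, consider
$$\textbf{P0}':\quad\max_\pi\min_{w\in\Delta^K}\ \langle w,J(\pi)\rangle+\tau\sum_sd^\pi(s)\mathcal H(\pi(\cdot|s))-\beta\mathcal H(w).$$
For $\beta=0$ this is the problem of Park et al., divided by $H$. The weight entropy was added by Byeon et al. (2025).

For fixed $w$, the optimal policy is $\pi_w(a|s)=\exp\{(Q_w(s,a)-v_w(s))/\tau\}$, where
$$Q_w(z)=(1-\gamma)\langle w,r(z)\rangle+\gamma P_zv_w,\qquad v_w(s)=\tau\log\sum_ae^{Q_w(s,a)/\tau}.\tag{2}$$
The weight is found from the convex problem
$$\textbf{P2}':\quad\min_{w\in\Delta^K}\ \mu_0v_w-\beta\mathcal H(w).$$
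The gradient of $\mu_0v_w$ is $J(\pi_w)$ (Lemma A.1). Hence a solution $w$ of **P2′** also minimizes $\langle\,\cdot\,,J(\pi_w)\rangle-\beta\mathcal H(\cdot)$, and $(\pi_w,w)$ is a saddle point of **P0′**.

## 3. Max-Min MORL from Samples

### 3.1 Empirical Formulation

Draw $N\ge H$ independent next states from every pair, and let $\hat P$ be the empirical kernel. Hats denote quantities computed with $\hat P$. Let $\hat w$ be any solution of the empirical **P2′**, and let $\hat\pi=\hat\pi_{\hat w}$.

We assume $K,A\ge2$ and $S\ge4$. The symbol $\lesssim$ hides absolute constants. With $D=\min\{K,S\}$ and $n=N/H$, define
$$b=\max\{\beta,n^{-1/2}\},\qquad\rho=\min\Big\{1,\frac{H}{n\alpha b}\Big\},\qquad\Gamma=\min\Big\{\sqrt{\rho D/n},\ \rho\Big\}.\tag{3}$$

### 3.2 An Example of Overfitting

This illustration ignores discounting and the scaling of rewards into $[0,1]$. Appendix D gives the rigorous version.

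The start state leads to each of $m$ states with probability $P_i=1/m$, and the sampled frequencies are $(1+\xi_i)/m$. In state $i$, the agent picks an action in $\{\pm1\}$ with mean $x_i$. Let $(\chi_{ki})$ be a Hadamard matrix whose first row is all ones, and let $\lambda>0$. The $2m$ objectives are
$$\pm\sum_iP_ix_i\qquad\text{and}\qquad\pm\sum_iP_i\chi_{ki}(1-\lambda x_i),\quad 2\le k\le m.$$

The true max-min value is 0, attained at $x=0$. The empirical value is also 0, attained at $x_i=\xi_i/(\lambda(1+\xi_i))$ whenever these numbers lie in $[-1,1]$. However, since $\sum_i\xi_i=0$, the first true return of this policy is
$$\frac1m\sum_ix_i=-\frac1{m\lambda}\sum_i\frac{\xi_i^2}{1+\xi_i}\approx-\frac m{N\lambda}.$$
Taking $\lambda\approx\sqrt{m/N}$ gives loss about $\sqrt{m/N}$. The value is estimated perfectly, but the other objectives force the policy to copy the noise, and the first objective pays for it.

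## 4. Entropy Regularization against Overfitting

Let $L=\log(SAKN/\alpha)$.

**Theorem 4.1.** *For every MOMDP, with probability at least $1-1/N$,*
$$\operatorname{loss}(\hat\pi)\lesssim L^3(\alpha+b+\Gamma).$$

The terms $\alpha$ and $b$ are the regularization bias and the single-objective sampling error. The term $\Gamma$ is the cost of overfitting.

The main step is a Bernstein inequality for the data-dependent policy $\hat\pi$. Let $V_k^\pi$ be the normalized value function of objective $k$ in the *empirical* model. Let $\sigma_z$ and $\hat\sigma_z$ denote standard deviations under $P_z$ and $\hat P_z$.

**Lemma 4.2.** *There is an absolute constant $c_0>0$ with the following property. If $\beta\ge n^{-1/2}$ and $\rho\le c_0/L^2$, then with probability at least $1-1/N$, for all $z$ and $k$,*
$$|(\hat P_z-P_z)V_k^{\hat\pi}|\lesssim\sigma_z(V_k^{\hat\pi})\sqrt{L/N}+L^3\Gamma/H.$$

*Proof sketch.* Fix two scalars: the soft Q-value of $z$ and its visitation frequency. Then $\hat w$ minimizes an average of convex functions over the $N$ samples at $z$, plus a term that does not involve those samples. Replacing the average by its expectation gives a reference weight that is independent of $\hat P_z$. The two entropies keep $\hat\pi$ close to the reference policy. We control the difference by counting dimensions or by chaining, which gives the two branches of $\Gamma$. The full proof is in Appendix B.

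*Proof of Theorem 4.1.* Appendix C. ∎

## 5. Limits of General Regularization

Let $\omega$ be any continuous concave function of an action distribution. Let $\psi$ be any continuous function on $\Delta^K$ with minimum 0, and put $f(J)=\min_w\{\langle w,J\rangle+\psi(w)\}$. Both functions may depend on $N,K,S,A,\gamma$, but they are fixed before the MOMDP is chosen. Consider
$$\textbf{P0-R}:\quad\max_\pi\ f(\hat J(\pi))+H^{-1}\sum_s\hat d^\pi(s)\,\omega(\pi(\cdot|s)).$$

On the action set $\{\pm1\}$, regard $\omega$ as a function of the mean action $x\in[-1,1]$. We measure the strengths of the regularizers by
$$\alpha_\omega=\max_{|x|,|x'|\le1/2}|\omega(x)-\omega(x')|,\qquad\beta_\psi=\max_{J\in[0,1/2]^K}\{f(J)-\min_kJ_k\}.$$
Fix any rule for selecting a stationary solution of **P0-R**. Let $\mathcal R$ be the supremum of its expected loss over all MOMDPs.

**Theorem 5.1.** *Define $b$ and $\Gamma$ by (3) with $(\alpha,\beta)=(\alpha_\omega,\beta_\psi)$, taking $\rho=1$ if $\alpha_\omega=0$. Then*
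$$\mathcal R\gtrsim\frac{\min\{\alpha_\omega,1\}+b+\Gamma}{\log^2(2n)}.$$

*Proof.* Appendix D. ∎

**Corollary 5.2.** *Up to powers of $L$, the worst-case expected loss of $\hat\pi$ is $\alpha+b+\Gamma$. Up to powers of $\log(SAKN)$, the smallest $\mathcal R$ in each class of regularizers is given by Table 1, and entropy attains it. In the first row, a tie-breaking term with $\alpha_\omega\le1/N$ is allowed.*

*Proof.* Take $\omega=\alpha\mathcal H$ and $\psi=\beta(\log K-\mathcal H)$. Then $\alpha_\omega$ is a constant multiple of $\alpha$, and $\beta/5\le\beta_\psi\le\beta\log K$. The lower estimate uses $J=(0,\frac12,\dots,\frac12)$. Thus Theorems 4.1 and 5.1 match.

It remains to minimize $\alpha+b+\Gamma$, where
$$\Gamma=\min\Big\{1,\ \sqrt{\frac Dn},\ \frac1n\sqrt{\frac{HD}{\alpha b}},\ \frac H{n\alpha b}\Big\}.$$
If $\alpha\le1/N$, then $\rho=1$, which gives the first row. If $\psi=0$, then $b=n^{-1/2}$, and balancing $\alpha$ against each of the last two terms gives the second row. In general $\alpha b\le(\alpha+b)^2$, so we may take $\alpha=b$. The balancing values are at least $n^{-1/2}$ and give the third row. ∎

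**Remark 5.3.** The polynomial dependence on $K$ is caused by the method, as known results show. From $N/2$ samples per pair, Wang (2026, Theorem 4.1) obtains policies $\tilde\pi_w$ that, with high probability, are $\tilde O(n^{-1/2})$-optimal for $\langle w,r\rangle$ simultaneously for all $w\in\Delta^K$.

By Chebyshev's inequality, the other samples suffice to simulate $\lfloor n/4\rfloor$ fresh episodes, except with probability $O(1/n)$. Following Syed and Schapire (2007), run $\tilde\pi_{w_t}$ in episode $t$ and update $w_t$ by multiplicative weights on the observed payoff. The regret bound and Azuma's inequality give loss $\tilde O(n^{-1/2})$ for the uniform mixture of these policies.

## 6. Related Works

For one objective, solving the empirical model is minimax optimal (Azar et al., 2013; Agarwal et al., 2020), also under KL regularization (Liu, 2026). Vaswani et al. (2022) proved the analogous result for one constraint. With $K$ constraints, the model-based sample bounds known to us carry an extra factor $K$ (Buckley et al., 2025) or $S$ (HasanzadeZonuzy et al., 2021). For the empirical max-min problem, Table 1 shows that the factor $\min\{K,S\}$ is necessary without regularization. It also shows that entropy lowers this factor to at most $\sqrt{HK}$.

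Byeon et al. (2025) analyze convergence of an iterative method that draws fresh samples at each step. Jin and Sidford (2020) handle many constraints by stochastic mirror descent with adaptive queries. Wang (2026) obtains logarithmic dependence on $K$ for all *scalarized* returns. That guarantee does not control the individual returns of one policy, which the max-min criterion requires.

In stochastic convex optimization, empirical minimization can overfit in high dimension (Feldman, 2016), and regularization repairs it completely (Shalev-Shwartz et al., 2010). Generalization of empirical saddle points is studied by Zhang et al. (2021) and Ozdaglar et al. (2022), for objectives that are sample averages. The return in an empirical MDP is not such an average.

Our proofs use the total-variance argument of Azar et al., the absorbing-state idea of Agarwal et al., and Maurey's sparse approximation. Wang combined these three in a chaining argument for optimal values. We add the reduction of each row to a regularized minimization, the control of individual returns, and the lower bound for arbitrary regularizers. The last uses the classical device of touching a function with a paraboloid.

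## 7. Conclusion

We have determined the worst-case loss of the regularized empirical max-min policy up to logarithmic factors. Policy entropy lowers the exponent of $K$ from $1/2$ to $1/3$. Weight entropy does not help alone, but lowers it to $1/4$ in combination. The lower bound covers regularizers fixed in advance, and we make no claim about regularizers chosen from the rewards or the data.

## A. Tools for the Upper Bound

### A.1 Cutting the Model at One Pair

Fix a pair $z$. For $\theta=(w,q)\in\mathbb R^{K+1}$, let $v_\theta,Q_\theta,\pi_\theta$ solve the empirical version of (2), with the equation at $z$ replaced by $Q_\theta(z)=q$. The solution is unique by contraction and smooth by the implicit function theorem. It does not involve $\hat P_z$. Choosing $q=\hat Q_w(z)$ recovers $\hat v_w,\hat Q_w,\hat\pi_w$.

An *excursion* from $s$ follows $\pi_\theta$ and $\hat P$ until either $z$ is chosen or the episode ends at another pair $z'$. Its outcome is $X=(0,1)\in\mathbb R^{K+1}$ in the first case and $X=(r(z'),0)$ in the second. For $c\in[0,1]$, define
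$$p_\theta(s)=\mathbb E_\theta^s[1-X_{K+1}],\qquad W_\theta^{k,c}(s)=\mathbb E_\theta^s[(X_k-c)(1-X_{K+1})].$$
Then $|W_\theta^{k,c}|\le p_\theta$. If $c$ is the empirical action value of $\pi_\theta$ at $z$ for objective $k$, then
$$V_k^{\pi_\theta}=c+W_\theta^{k,c}.\tag{4}$$

Let $\kappa_{\theta\theta'}(s)$ be the sum of the two KL divergences between the excursion laws from $s$. Let $\|h\|_\circ=\max_X|\langle h,X\rangle|\le\|h\|_1$, where $X$ takes at most $SA$ values.

**Lemma A.1.** *The following hold at every state.*

*(a) $\nabla v_\theta=\mathbb E_\theta X$ and $\langle\nabla v_\theta-\nabla v_{\theta'},\theta-\theta'\rangle=\tau\kappa_{\theta\theta'}$.*

*(b) $|W^{k,c}_\theta-W^{k,c}_{\theta'}|^2\le\kappa_{\theta\theta'}$ and $p_{\theta'}\le2p_\theta+2\kappa_{\theta\theta'}$.*

*(c) If $\|\theta-\theta'\|_\circ\le\delta\le\tau$, then $p_{\theta'}\le8p_\theta$ and $|W^{k,c}_{\theta'}-W^{k,c}_\theta|\le7p_\theta\delta/\tau$.*

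*Proof.* Differentiating (2) gives the policy evaluation equations for the payoff $X$, and hence the gradient formula. Telescoping $\tau\log\pi_\theta=Q_\theta-v_\theta$ gives
$$\tau\,\mathbb E^s_{\theta'}\sum_t\log\pi_\theta(a_t|s_t)=\mathbb E^s_{\theta'}\langle\theta,X\rangle-v_\theta(s).$$
Combining the four choices of $\theta,\theta'$ proves (a). Part (b) follows from Pinsker's inequality and the Hellinger bound $(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\le\kappa_{\theta\theta'}$.

For (c), let $\varphi(X)\in[-1,1]$ vanish at $X=(0,1)$. Let $Q^\varphi$ and $Q^h$ be the action values of the payoffs $\varphi(X)$ and $\langle h,X\rangle$. The policy gradient formula gives
$$\partial_h\mathbb E_\theta\varphi=\tau^{-1}\mathbb E_\theta\sum_t\operatorname{Cov}_{a\sim\pi_\theta(\cdot|s_t)}(Q^\varphi,Q^h).$$
By Cauchy–Schwarz and the law of total variance, its absolute value is at most $\tau^{-1}\operatorname{sd}(\varphi)\operatorname{sd}\langle h,X\rangle$. The two standard deviations are at most $\sqrt{p_\theta}$ and $2\|h\|_\circ\sqrt{p_\theta}$. So the derivatives of both $p_\theta$ and $W_\theta^{k,c}$ are bounded by $2p_\theta\|h\|_\circ/\tau$. Integrating along the segment proves (c). ∎

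The same proof applies without a cut, with $\theta=w$, $p\equiv1$ and $W^{k,0}=V_k^{\hat\pi_w}$.

### A.2 Concentration

Call a function $F$ on states *$t$-regular* at $z$ if, for all $M\ge\max\{\|F\|_\infty,N^{-2}\}$,
$$|(\hat P_z-P_z)F|\lesssim\sigma_z(F)\sqrt{t/N}+Mt/N,\qquad\sigma_z(F)\lesssim\hat\sigma_z(F)+M\sqrt{t/N}.\tag{5}$$
For fixed $F$ and $t\ge1$, this holds with probability at least $1-3e^{-t}$, by Bernstein's inequality and Maurer and Pontil (2009, Theorem 10). The property survives a perturbation of size $N^{-3}$. For $0\le F\le1$, it implies $P_zF\lesssim\hat P_zF+t/N$.

Condition on all rows of $\hat P$ except $z$. Each function to which we apply (5) is then determined by an index $k$, at most two weight vectors and $O(1)$ scalars of size $O(L)$. The dependence is Lipschitz with constant $e^{O(L)}$. For $v_\theta,p_\theta,W_\theta^{k,c}$ and their differences, this follows from Lemma A.1. A union bound over nets gives two facts.

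- **(R1)** Every such function is $DL$-regular. Use a net of the parameters if $D=K$, and a net of all bounded functions on states if $D=S$.
- **(R2)** It is $t$-regular if $t\ge L$ and its weight vectors come from a list of size $e^{O(t)}$ that does not depend on $\hat P_z$.

We use $O(L)$ lists for each $z$. With suitable absolute constants, all these statements hold together with probability at least $1-1/N$. Appendices B and C work on this event.

The lists come from Maurey's approximation.

**Lemma A.2.** *Let $\|h\|_1\le Y$, $t_j=4^jL$ and $\delta_j=2YL/\sqrt{t_j}$ for $j\ge0$. There is a list of size $e^{O(t_j)}$, not depending on $h$, that contains some $h_j$ with $\|h-h_j\|_\circ\le\delta_j$. If $h\in\Delta^K$ and $Y=1$, we may take $h_j\in\Delta^K$.*

*Proof.* Write $h$ as the mean of a random element of $\{0,\pm Ye_i\}$, and average $4^j$ independent copies. There are at most $(2K+3)^{4^j}$ possible averages. By Hoeffding's inequality, the bound fails with probability at most $2SAe^{-2L}<1$. ∎

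### A.3 Summing over Rows

Fix a possibly data-dependent policy $\pi$, with true visitation frequency $d$. Let $U$ on states and $Q$ on pairs be bounded in absolute value by $M$. Write $\pi Q(s)=\sum_a\pi(a|s)Q(s,a)$, and define
$$\begin{aligned}
G(U)&=\gamma\sum_zd(z)(\hat P_z-P_z)U,\\
T^2&=\gamma\sum_zd(z)\sigma_z^2(U)+\sum_sd(s)\operatorname{Var}_{a\sim\pi}Q(s,a),\\
B&=\sum_sd(s)|U(s)-\pi Q(s)|+\sum_zd(z)|Q(z)-\gamma\hat P_zU|.
\end{aligned}$$
By (1),
$$G(U)=\mu_0U-\sum_sd(s)(U-\pi Q)(s)-\sum_zd(z)(Q(z)-\gamma\hat P_zU).\tag{6}$$
Hence $|G(U)|\le M+B$. For $U=V_k^\pi$ with its action values, we have $G(U)=\hat J_k(\pi)-J_k(\pi)$, $M=1$ and $B\le1$.

**Lemma A.3.** *Suppose $|(\hat P_z-P_z)U|\lesssim\sigma_z(U)\sqrt{t/N}+\zeta(z)$ for all $z$, where $\zeta\ge0$. Put $\bar\zeta=Mt/n+\sum_zd(z)\zeta(z)$. Then*
$$T^2\lesssim M(B+\bar\zeta),\qquad|G(U)|\lesssim\sqrt{MBt/n}+\bar\zeta.$$
*If $U$ is $t$-regular at every pair and $M\ge N^{-2}$, we may take $\bar\zeta=2Mt/n$.*

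*Proof.* Let $\bar G=\gamma\sum_zd(z)|(\hat P_z-P_z)U|$. Applying (1) to $U^2$ gives
$$T^2\le\sum_sd(s)[U^2-(\pi Q)^2](s)+\sum_zd(z)[Q(z)^2-(\gamma P_zU)^2]\le2M(B+\bar G).$$
Cauchy–Schwarz gives $\bar G\lesssim T\sqrt{t/n}+\bar\zeta$. Solving these two inequalities proves the lemma. ∎

## B. Proof of the Row Inequality

We prove Lemma 4.2. Its hypotheses give $\rho/H=1/(N\tau\beta)$. Since $\rho\ge\Gamma\ge1/n$, they also give $n\ge L^2/c_0$.

Fix $z$. Put $\hat\theta=(\hat w,\hat Q_{\hat w}(z))$ and $\hat\lambda=\hat d^{\hat\pi}(z)$.

**Step 1. A reference weight.** For a distribution $P'$ on states, define the convex function
$$\Phi_{\lambda,P'}(\theta)=\mu_0v_\theta+\lambda\big[(1-\gamma)\langle w,r(z)\rangle+\gamma P'v_\theta\big].$$
Splitting an episode into excursions gives $\nabla_w\Phi_{\hat\lambda,\hat P_z}(\hat\theta)=\hat J(\hat\pi)$. The same splitting for the constant reward 1 gives
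$$\hat\lambda E\le1,\qquad\text{where }E=1-\gamma+\gamma\hat P_zp_{\hat\theta}\in[1/H,1].$$

Let $\eta=\tau^2/N^5$. Round $\hat\lambda\in[0,H]$ and $\hat Q_{\hat w}(z)\in[0,1+\log A]$ down to multiples $\lambda$ and $\bar q$ of $\eta$. Let $\bar w$ minimize $\Phi_{\lambda,P_z}(w,\bar q)-\beta\mathcal H(w)$ over $\Delta^K$, and set $\bar\theta=(\bar w,\bar q)$. Then $\bar\theta$ belongs to a list of size $e^{O(L)}$ that does not depend on $\hat P_z$.

**Step 2. Distance from the reference.** Put
$$y=\|\hat w-\bar w\|_1,\qquad\hat\kappa=\hat P_z\kappa_{\hat\theta\bar\theta},\qquad\epsilon=\max_k|(\hat P_z-P_z)W_{\bar\theta}^{k,0}|.$$
The optimality conditions for the two weights and Pinsker's inequality give
$$\beta y^2\le\big\langle\hat w-\bar w,\ \nabla_w\Phi_{\lambda,P_z}(\bar\theta)-\nabla_w\Phi_{\hat\lambda,\hat P_z}(\hat\theta)\big\rangle.$$
Replacing $\lambda$ by $\hat\lambda$ costs at most $2\eta$, and replacing $P_z$ by $\hat P_z$ costs at most $\hat\lambda\epsilon y$. By Lemma A.1(a), what remains is at most $-\hat\lambda\gamma\tau\hat\kappa+(1+H)\eta$, where the last term accounts for the $q$ coordinate. Thus
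$$\beta y^2+\hat\lambda\gamma\tau\hat\kappa\le\hat\lambda\epsilon y+3H\eta.\tag{7}$$

Fix $k$, take $c$ as in (4) for $\hat\theta$, and drop the superscripts on $W$. We have $V_k^{\hat\pi}=c+W_{\bar\theta}+F$ with $F=W_{\hat\theta}-W_{\bar\theta}$. By (R2), $W_{\bar\theta}$ is $L$-regular, and $\sigma_z(W_{\bar\theta})\le\sigma_z(V_k^{\hat\pi})+\sigma_z(F)$. It therefore suffices to prove
$$|(\hat P_z-P_z)F|+\sigma_z(F)\sqrt{L/N}\lesssim L^3\Gamma/H.\tag{8}$$

If $\hat\lambda<HN\eta$, then (7) gives $\|\hat\theta-\bar\theta\|_1\lesssim\tau/N$. Hence $\|F\|_\infty\lesssim1/N$, and (8) holds.

Otherwise, divide (7) by $\hat\lambda$. Lemma A.1(b) gives $\hat P_zp_{\bar\theta}\le4E+2\hat\kappa$. Since $L/N\le E$, regularity yields $\epsilon\lesssim\sqrt{L(E+\hat\kappa)/N}$. Therefore
$$\beta Ey^2+\tau\hat\kappa\lesssim y\sqrt{LE/N}+y\sqrt{L\hat\kappa/N}+1/N.$$
By the AM–GM inequality, the left side is $\lesssim L/(N\beta)+Ly^2/(N\tau)$. The last term is at most $L\rho\cdot\beta Ey^2$, so it is absorbed when $c_0$ is small. We obtain
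$$\hat\kappa\lesssim L\rho/H,\qquad\|\hat\theta-\bar\theta\|_1\lesssim\beta^{-1}\sqrt{L/(NE)}.\tag{9}$$

**Step 3. The case $D/n\le\rho$.** By (R1), $F$ is $DL$-regular. By Lemma A.1(b), $\hat\sigma_z^2(F)\le\hat\kappa$. So the left side of (8) is
$$\lesssim\sqrt{\hat\kappa DL/N}+DL/N\lesssim L\Gamma/H.$$

**Step 4. The case $D/n>\rho$.** Here $\Gamma=\rho$. Let $Y$ be the least power of two that is at least $\max\{\|\hat\theta-\bar\theta\|_1,1/N\}$. Apply Lemma A.2 to $h=\hat\theta-\bar\theta$, and set $\theta_j=\bar\theta+h_j$. Over all choices of $\bar\theta$ and $Y$, the possible $\theta_j$ form a list as in (R2) with $t=t_j$.

Let $j_0$ be the first index with $\delta_j\le\tau$, and $j_1$ the first with $t_j\ge NE$. Then $t_{j_1}\le4NE$ and $j_1\lesssim L$. By (9), $\delta_{j_1}\lesssim L^{3/2}\rho\tau$, so $j_0\le j_1$.

Put $\bar p=p_{\hat\theta}+p_{\bar\theta}$. By (9), $\hat P_z\bar p\lesssim E$. The functions $p_{\hat\theta}$ and $p_{\theta_{j_1}}$ are within a factor 8 of each other. Regularity of $p_{\theta_{j_1}}$ and $p_{\bar\theta}$ therefore gives $P_z\bar p\lesssim E$ as well.

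We also have
$$|W_{\hat\theta}-W_{\theta_j}|\le7\bar p\,\delta_j/\tau\quad(j\ge j_0),\qquad|F|\le7\bar p\,\delta_{j_0}/\tau.$$
The first bound is Lemma A.1(c), and so is the second when $j_0=0$. When $j_0>0$, the second follows from $|F|\le\bar p$ and $\delta_{j_0}>\tau/2$.

Telescope $F$ along $\bar\theta,\theta_{j_0},\dots,\theta_{j_1},\hat\theta$. The increment ending at $\theta_j$ is $t_j$-regular and is pointwise $O(\bar p\,\delta_j/\tau)$. By (5) and (9), its contribution to $|(\hat P_z-P_z)F|$ is
$$\lesssim\frac{\delta_j}\tau\sqrt{\frac{Et_j}N}=\frac{2YL}\tau\sqrt{\frac EN}\lesssim\frac{L^{3/2}\rho}H.$$
The final increment contributes $O(E\delta_{j_1}/\tau)$, which obeys the same bound because $t_{j_1}\ge NE$. So does $\sigma_z(F)\sqrt{L/N}\lesssim(\delta_{j_0}/\tau)\sqrt{EL/N}$. Summing $O(L)$ terms proves (8). ∎

## C. Proof of the Upper Bound

Let $\pi^*$ be a stationary max-min policy of the true MOMDP. The saddle point property gives
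$$\min_k\hat J_k(\hat\pi)\ge\langle\hat w,\hat J(\hat\pi)\rangle-\beta\log K\ge\min_k\hat J_k(\pi^*)-(\alpha+\beta)L.$$
As in (4), $V_k^{\pi^*}$ depends on $\hat P_z$ only through one scalar. It is thus $L$-regular, and Lemma A.3 gives $|\hat J_k(\pi^*)-J_k(\pi^*)|\lesssim Lb$.

Fix $k$, and write $V=V_k^{\hat\pi}$. We use Section A.3 with $\pi=\hat\pi$ throughout. It remains to show $|G(V)|\lesssim L^3(b+\Gamma)$.

If $\rho>c_0/L^2$, then (R1) and Lemma A.3 give $|G(V)|\lesssim\min\{1,\sqrt{DL/n}\}\lesssim L^2\Gamma$. Otherwise, if $\beta\ge n^{-1/2}$, the claim follows from Lemmas 4.2 and A.3. We may therefore assume
$$\beta<n^{-1/2},\qquad\rho=1/(\tau\sqrt n)\le c_0/L^2.$$

### C.1 The Case $D/n\le\rho$

Let $(\pi',w')$ be the empirical solution with $\beta$ replaced by $n^{-1/2}$, and put $V'=V_k^{\pi'}$. This change leaves $\rho$ and $\Gamma$ unchanged, so Lemma 4.2 applies to $V'$. Define
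$$g(z)=\min\{\hat\sigma_z^2(V),\ \hat\sigma_z^2(V-V')\}.$$
If the first term is the minimum, apply (R1) to $V$. Otherwise apply (R1) to $V-V'$ and Lemma 4.2 to $V'$. In both cases,
$$|(\hat P_z-P_z)V|\lesssim\sigma_z(V)\sqrt{L/N}+\sqrt{g(z)DL/N}+L^3\Gamma/H.$$
By Lemma A.3 and Cauchy–Schwarz, it suffices to prove $\sum_zd(z)g(z)\lesssim L\rho$.

**Step 1. The empirical sum.** Lemma A.1(a) without a cut and the two optimality conditions give
$$\sum_s\hat d^{\hat\pi}(s)\,\mathrm{KL}(\hat\pi(\cdot|s)\|\pi'(\cdot|s))\le\tau^{-1}\langle\hat w-w',\hat J(\hat\pi)-\hat J(\pi')\rangle\le2L\rho.$$

Let $\mathrm{kl}(x,y)$ be the binary KL divergence. Its Hessian in direction $(u,u')$ is $A_1^2/x+A_2^2/(1-x)$, where $A_1=u-\frac xyu'$ and $A_2=u-\frac{1-x}{1-y}u'$. Since $yA_1+(1-y)A_2=u-u'$, the function $\mathrm{kl}(x,y)-\frac12(x-y)^2$ is convex.

Put $\Lambda=\mathrm{kl}(\frac{1+V}3,\frac{1+V'}3)$. Data processing for the choice of action and this convexity for the transition give
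$$\Lambda(s)\le\mathrm{KL}(\hat\pi(\cdot|s)\|\pi'(\cdot|s))+\gamma\sum_a\hat\pi(a|s)\Big[\hat P_{s,a}\Lambda-\tfrac1{18}\hat\sigma^2_{s,a}(V-V')\Big].$$
Summing against $\hat d^{\hat\pi}$ and using $\Lambda\ge0$ yields $\sum_z\hat d^{\hat\pi}(z)g(z)\lesssim L\rho$.

**Step 2. The true sum.** Let $Z=\hat\pi Q_Z$, where $Q_Z(z)=\gamma g(z)+\gamma\hat P_zZ$. Step 1 says that $\mu_0Z\lesssim L\rho$. Since $g(z)\le\hat\sigma_z^2(V)$, the law of total variance gives $Z,Q_Z\in[0,1]$.

Given the rows other than $z$, the function $Z$ is determined by $Q_Z(z)$ and the parameters of $V$ and $V'$ in (4). The dependence is $e^{O(L)}$-Lipschitz, because policy evaluation is $O(H^2)$-Lipschitz in the policy and the reward. So $Z$ is $DL$-regular.

For $(Z,Q_Z)$ we have $B=\gamma\sum_zd(z)g(z)$ and, by (6), $G(Z)=\mu_0Z-B$. Lemma A.3 gives $B\lesssim L\rho+\sqrt{BDL/n}+DL/n$. Hence $B\lesssim L\rho$, as required.

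### C.2 The Case $D/n>\rho$

Apply Lemma A.2 without a cut to $\hat w$, with $Y=1$, and call the approximants $w_j$. For a small absolute constant $c_1\ge c_0$, let $j_0\le j_1\le j_2$ be the first indices at which $\delta_j$ is at most $c_1\tau$, $L^2/\sqrt n$ and $1/N$, respectively. Then $j_2\lesssim L$ and $t_{j_1}\lesssim n$. Redefine $w_{j_2+1}=\hat w$.

We use an elementary bound. If $\tilde\pi\propto\hat\pi e^u$ at a state and $|u|\le1$, then
$$|\tilde\pi Q-\hat\pi Q|=\frac{|\operatorname{Cov}_{\hat\pi}(e^u,Q)|}{\mathbb E_{\hat\pi}e^u}\le e^2\operatorname{sd}_{\hat\pi}(u)\operatorname{sd}_{\hat\pi}(Q).\tag{10}$$

**Step 1. Soft values.** For $j_0\le j\le j_2$, take $U=\hat v_{w_j}-\hat v_{w_{j+1}}$, $Q=\hat Q_{w_j}-\hat Q_{w_{j+1}}$ and $M=2\delta_j$. Let $T_j$ be the corresponding $T$, and let $\Sigma_j=\sum_{i=j}^{j_2}T_i$.

By the mean value theorem, $U=\tilde\pi Q$ for a policy as in (10). At each state, $\tau u$ is a convex combination of $\hat Q_{w_j}-\hat Q_{\hat w}$ and $\hat Q_{w_{j+1}}-\hat Q_{\hat w}$. Telescoping these differences and using Cauchy–Schwarz gives $B\lesssim\delta_j+\Sigma_jT_j/\tau$.

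For $j<j_2$, the function $U$ is $t_j$-regular, so Lemma A.3 gives
$$T_j\lesssim\delta_j+L/\sqrt n+\delta_j\Sigma_j/\tau.$$
This also holds for $j=j_2$, since $T_{j_2}\lesssim\sqrt H/N$. Sum over levels, and choose $c_1$ small enough to absorb the last term. We obtain $\Sigma_j\lesssim\delta_j$ for $j_0\le j\le j_1$.

**Step 2. Returns.** For these $j$, let $U_j=V_k^{\hat\pi_{w_j}}$, with action values $Q_j$. The function $U_j$ is $t_j$-regular. For this pair, (10) and Step 1 give
$$\sum_sd(s)|U_j-\hat\pi Q_j|(s)\lesssim T\delta_j/\tau.$$
Lemma A.3 then gives $T^2\lesssim1+T$. So $T\lesssim1$, and the displayed sum is $O(\delta_j/\tau)$.

Now write
$$V=U_{j_0}+\sum_{j=j_0}^{j_1-1}(U_{j+1}-U_j)+(V-U_{j_1}).$$
The rewards cancel in each difference. By Lemma A.1(c) and the preceding bound, the difference starting at $U_j$ has $M,B\lesssim\delta_j/\tau$. Lemma A.3 gives
$$|G(U_{j_0})|\lesssim\sqrt{t_{j_0}/n}\lesssim L\rho,\qquad|G(U_{j+1}-U_j)|\lesssim\frac{\delta_j}\tau\sqrt{t_j/n}\lesssim L\rho.$$
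Equation (6) gives $|G(V-U_{j_1})|\lesssim\delta_{j_1}/\tau\le L^2\rho$. Therefore $|G(V)|\lesssim L^2\rho=L^2\Gamma$, which completes the proof of Theorem 4.1. ∎

## D. Proof of the Lower Bound

Write $\alpha=\alpha_\omega$, $\beta=\beta_\psi$ and $\tau=\alpha/H$. The function $f$ is concave and satisfies
$$\min_kJ_k\le f(J)\le\max_kJ_k,\qquad f(J+c\mathbf 1)=f(J)+c.$$

### D.1 Bias and Sampling Error

**Lemma D.1.** *$\mathcal R\gtrsim\min\{\alpha,1\}+b/\log(2n)$.*

*Proof.* **Policy bias.** Take one state with two self-looping actions $a=\pm1$, so that $\hat P=P$. Suppose $\alpha>0$. By concavity, either $\omega$ has slope at most $-\alpha$ on $[1/2,1]$, or it has slope at least $\alpha$ on $[-1,-1/2]$.

In the first case, let every reward be $(1+a\min\{\alpha,1\})/2$. Every solution then has $x\le1/2$ and loses at least $\min\{\alpha,1\}/4$. The second case is symmetric.

**Weight bias.** Suppose $\beta\ge n^{-1/2}$. Choose $J^\circ\in[0,1/2]^K$ with $\min_kJ^\circ_k=0$ and $f(J^\circ)=\beta$. The function $\varphi(p)=f(pJ^\circ)$ is concave and at most $p/2$. With $I=\lceil\log_2(1/\beta)\rceil$, some $p\in\{2^{-1},\dots,2^{-I}\}$ therefore satisfies
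$$\varphi(2p)-\varphi(p)\ge\delta:=\beta/(2I).$$

In the same one-state model, let the two actions pay $\frac14\mathbf 1$ and $(\frac14-\frac\delta2)\mathbf 1+pJ^\circ$. Playing the second with probability $\theta$ loses $\theta\delta/2$, while $f$ increases in $\theta$ with slope at least $\delta/2$.

If $\delta>4\alpha$, the concave objective is larger at $\theta=3/4$ than at $\theta=1/4$. Every solution then loses at least $\delta/8$. If $\delta\le4\alpha$, the policy bias already gives $\mathcal R\ge\delta/16$.

**Sampling error.** Let the start state choose between two states with reward $\mathbf 1$. These move to a zero-reward absorbing state with probabilities $(1\pm\epsilon)/H$, and otherwise stay. Their values differ by $\Omega(\epsilon)$. Swapping the two probabilities changes the law of the data by $O(n\epsilon^2)$ in KL divergence. Le Cam's two-point method, with $\epsilon$ a small multiple of $n^{-1/2}$, gives $\mathcal R\gtrsim n^{-1/2}$. ∎

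### D.2 Overfitting

Let $C_1$ be a large absolute constant, and put $\rho'=\rho/\log(2n)$. By Lemma D.1, we may assume $\alpha,b\le1/100$. We may also assume $\min\{D/4,n\rho'/C_1\}\ge2$, since otherwise $\Gamma\lesssim n^{-1/2}$.

Let $m$ be the largest power of two not exceeding this minimum. Set $\lambda=\sqrt{C_1m/(n\rho')}\le1$, so that
$$\lambda^2\ge C_1m\max\{\tau b,\ \log(2n)/n\}.\tag{11}$$

We first find points at which both regularizers are weak. We then place the example of Section 3.2 at those points.

**Step 1. The policy regularizer.** Let $x_0$ minimize $\omega(x)+16\alpha x^2$ on $[-1/2,1/2]$, with $x_0=0$ if $\alpha=0$. Comparison with $x=0$ gives $|x_0|\le1/4$. Put $\ell=-32\alpha x_0$ and $\tilde\omega(u)=\omega(x_0+u)-\omega(x_0)-\ell u$. Then $|\ell|\le8\alpha$, and
$$\tilde\omega(u)\ge-16\alpha u^2\ \text{ for }|u|\le1/4,\qquad\tilde\omega\le0\ \text{ everywhere}.\tag{12}$$
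The first bound is the minimality of $x_0$. It forces the concave function $\tilde\omega$ to have supergradient 0 at the origin, which gives the second.

**Step 2. The weight regularizer.** For $t\in\mathbb R^m$, let $\iota(t)=(t,-t,t_1,\dots,t_1)\in\mathbb R^K$ and $\phi(t)=f(\iota(t))$. If $\|t\|_\infty\le1/4$, then $0\le\phi(t)+\|t\|_\infty\le b$.

Let $t^0$ maximize $\phi(t)+\|t\|_2^2/(20bm)$ over $\|t\|_\infty\le10b$. The quadratic term is at most $\|t\|_\infty/2$, so comparison with $t=0$ gives $\|t^0\|_\infty\le2b$. Put $g=t^0/(10bm)$, so that $\|g\|_1\le1/5$.

Suppose that $\|h\|_\infty\le1/5$ and $\phi(t^0+h)+\langle g,h\rangle\ge\phi(t^0)-\epsilon$ for some $\epsilon\le b$. Then
$$\|h\|_\infty\le8b,\qquad\|h\|_2^2\le20bm\epsilon.\tag{13}$$
Indeed, the hypothesis implies $3b-\frac45\|h\|_\infty\ge-3b$, which gives the first bound. Thus $t^0+h$ lies in the box, and the maximality of $t^0$ gives the second.

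**Step 3. The MOMDP.** The start state has one action. It stays with probability $\gamma$, and otherwise moves uniformly to one of $m$ decision states. In decision state $i$, action $a=\pm1$ leads to its own absorbing state, which has one action. There are $1+3m\le S$ states. With $\chi$ as in Section 3.2, define
$$R_1(i,a)=\frac{a-x_0}{16},\qquad R_k(i,a)=\frac{\chi_{ki}\,(1-\lambda(a-x_0))}{16}\quad(2\le k\le m).$$
The start state pays $r_0=\frac12\mathbf 1+\iota(t^0)$. The pair $(i,a)$ and its absorbing state pay
$$r_0+\iota(R(i,a))+\big[\langle g,R(i,a)\rangle-\ell(a-x_0)/H\big]\mathbf 1.$$
Since $\|R(i,a)\|_\infty<0.15$, all rewards lie in $[0,1]$.

**Step 4. A likely sample.** Let $N_i$ count the sampled moves to state $i$. Put $N_+=\sum_iN_i$ and $\xi_i=mN_i/N_+-1$. With probability at least $1/20$,
$$n/2\le N_+\le2n,\qquad\|\xi\|_\infty\le\lambda/8,\qquad\|\xi\|_2^2\asymp m^2/n.\tag{14}$$

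To see this, note that the first condition fails with probability at most $4/n$. Given it, the second fails with probability at most $2m(2n)^{-C_1/384}$, by (11) and the Chernoff bound. Both are negligible for large $C_1$.

Given $N_+$, Pearson's statistic $N_+\|\xi\|_2^2/m$ has mean $m-1$ and variance at most $2(m-1)$. By the Paley–Zygmund and Markov inequalities, it lies in $[(m-1)/2,48m]$ with probability at least $1/12-1/48$. We now assume (14).

**Step 5. Every solution copies the noise.** Let the mean action in state $i$ be $x_0+u_i$, and put $y_i=(1+\xi_i)u_i$. The empirical probability of reaching $i$ is $\hat\nu_i=\hat\nu(1+\xi_i)/m$, where $\hat\nu=\gamma N_+/(n+\gamma N_+)\in[1/5,1]$.

Let $\hat h=\sum_i\hat\nu_i\mathbb E_aR(i,a)$. Up to a constant, the objective of **P0-R** is
$$\phi(t^0+\hat h)+\langle g,\hat h\rangle+H^{-1}\sum_i\hat\nu_i\tilde\omega(u_i),$$
and
$$\hat h_1=\frac{\hat\nu}{16m}\sum_iy_i,\qquad\hat h_k=\frac{\hat\nu}{16m}\sum_i\chi_{ki}(\xi_i-\lambda y_i)\quad(k\ge2).$$
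Since $\sum_i\xi_i=0$ and $\lambda\le1$, Parseval's identity gives $\|\xi-\lambda y\|_2^2\le6400m\|\hat h\|_2^2$.

The choice $u_i=\xi_i/(\lambda(1+\xi_i))$ has $|u_i|\le1/7$ and $\hat h=0$. By (11), (12) and (14), its objective is at least $\phi(t^0)-\epsilon$, where
$$\epsilon=\frac{20\tau\|\xi\|_2^2}{m\lambda^2}\le\frac{20\|\xi\|_2^2}{C_1bm^2}\le b.$$
The last step uses $b^2\ge1/n$. As $\tilde\omega\le0$, every solution satisfies (13) with $h=\hat h$. For large $C_1$, it follows that
$$\Big|\frac1m\sum_iy_i\Big|\le640b,\qquad\|\xi-\lambda y\|_2\le\tfrac12\|\xi\|_2.$$
Consequently,
$$\sum_i(y_i-u_i)=\frac1\lambda\sum_i\frac{\xi_i^2-\xi_i(\xi_i-\lambda y_i)}{1+\xi_i}\ge\Big(\frac89-\frac47\Big)\frac{\|\xi\|_2^2}\lambda.$$
The average $\bar u=\frac1m\sum_iu_i$ therefore satisfies $|\bar u|+640b\gtrsim m/(n\lambda)$.

**Step 6. The true loss.** In the true model, each decision state is reached with probability $\nu/m$, where $\nu=\gamma/(1+\gamma)\ge1/3$. Let $h$ be the true counterpart of $\hat h$, so that $h_1=\nu\bar u/16$.

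The policy $u=0$ has $h=0$, so the max-min value is at least $\frac12-2b$. For the selected policy,
$$\min_kJ_k=\tfrac12-\|t^0+h\|_\infty+\langle g,h\rangle-\ell\nu\bar u/H\le\tfrac12+2b+5\alpha-|\bar u|/60.$$
The loss is always nonnegative, and (14) has probability at least $1/20$. Hence
$$\mathcal R+\alpha+b\gtrsim\frac m{n\lambda}=\sqrt{\frac{m\rho'}{C_1n}}\gtrsim\frac\Gamma{\log(2n)}.$$
Lemma D.1 gives $\alpha+b\lesssim\mathcal R\log(2n)$, and Theorem 5.1 follows. ∎
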